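\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Comb}{{\sf Combine}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\done}{\hfill$\square$}

\title{\sf Unavoidable Bias in Nested Use of the\\ Microwave Uncertainty Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Comb\ module of the Microwave Uncertainty Framework merges repeated measurements, each represented by Monte Carlo (MC) replicates, into an object of the same kind. We ask whether it can be applied to its own outputs. When identically distributed measurements are merged $J$ at a time in $d$ levels, the construction of Frey et al., which is asymptotically unbiased when used once, counts the scatter of the data $d$ times. We show, in the limit of large MC samples, that some bias is unavoidable for every construction that preserves the MC mean and is not told its level. Suppose the expected output covariance lies between $L\le1$ and $U\ge1$ times its target, for all finite-variance input models and all depths up to $d$. Then $U\ge L+L^2+\cdots+L^d$, so two levels already force a worst-case relative bias of at least $2-\sqrt3\approx27\%$. A damped construction attains this bound as $J\to\infty$ with the depth and the data dimension fixed. For fixed $J$ and $0<L<1$, the least possible $U$ has order $d$ when the data dimension is at least $J^d$, and order $\log d$ for scalar data. The damped construction attains both orders.

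\vspace*{2mm}
\noindent{\bf Keywords}: Monte Carlo sampling, uncertainty propagation, double counting, systematic error, minimax bias, Birge ratio
\end{abstract}

\section{Introduction}

Uncertainty propagation software is usually built from modules that read and write a common data format, so that users can connect them freely. A module that is correct in isolation need not remain correct when so connected. This paper studies a case in which freedom of connection and freedom from bias are incompatible, and determines how much bias must be accepted.

The Microwave Uncertainty Framework (MUF) represents a measured vector by a nominal value and a sample of Monte Carlo (MC) replicates. Its \Comb\ module averages $J$ such inputs replicate by replicate and then adds noise to account for their scatter. The design goal is that the covariance of the output replicates be unbiased for the covariance of the average. Frey, Jamroz, Koepke, Rezac and Williams \cite{frey} showed that the original construction can miss this goal under nonlinear shared systematic error. They gave an alternative whose bias vanishes as the number $Q$ of replicates grows; see also \cite{jamroz}. They describe \Comb\ as usable at any point of an analysis, but they analyze a single call.

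Suppose a laboratory combines repeated sweeps within each session and then combines the sessions. The noise added by the first calls reaches the last call as part of the uncertainty of its inputs. The last call also measures the scatter among the sessions, which contains the same variation again. Double counting is a familiar hazard \cite[Sect.\ 4.3.10]{gum}. Our question is whether any construction avoids it without being told where in the analysis it stands. A construction may be nonlinear, and it may even mark its outputs, for instance through the shape of the replicate distribution, in order to recognize them later.

We answer the question for identically distributed inputs merged in a balanced tree of depth $d$, in the limit $Q\to\infty$, for constructions that preserve the MC mean. Fix $0<L<1$ and require the expected output covariance to be at least $L$ times its target. Let $U^*\ge1$ be the smallest upper factor that can then be guaranteed for all finite-variance models of dimension $K$ and all depths up to $d$. We prove that
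\[
\begin{array}{ll}
U^*\to\max\{1,\,L+L^2+\cdots+L^d\} & \mbox{as $J\to\infty$ with $d,K$ fixed},\\[1mm]
U^*\asymp d & \mbox{if $K\ge J^d$},\\[1mm]
U^*\asymp \log d & \mbox{as $d\to\infty$ with $J$ fixed and $K=1$}.
\end{array}
\]
One small modification of the construction in \cite{frey} gives all three upper bounds. The second regime is natural for microwave data, where frequency points often outnumber repeated measurements. In the third regime the lower bound rests on shared systematic error. A construction cannot withdraw noise that it added earlier, because it cannot distinguish that noise from a weak shared error which it must preserve.

Our modification is related to Birge's comparison of internal and external consistency \cite{birge}. The closest work on repeated application that we know is that of D'Agostini \cite{dago}, who showed that applying the Birge scale factor first to a subsample and then to the whole sample biases the combined result. That work concerns one particular rule. Limits on resampling and on nonnegative quadratic variance estimation are studied in \cite{mcc,owen,hartung}, for procedures applied once. We know of no earlier lower bounds for an arbitrary rule applied to its own outputs.

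Sect.\ 2 computes the bias of the two constructions of \cite{frey} under nesting and proves a bound for all constructions. Sect.\ 3 introduces the damped construction and shows that the bound is sharp for large $J$. Sect.\ 4 treats long data vectors and deep trees, and Sect.\ 5 gives summary remarks. Four lemmas are proved in the appendix. All maps are assumed measurable, and $\preceq$ denotes the positive semidefinite order.

\section{Bias in nested use of \Comb}

An {\it input model} consists of independent, identically distributed (i.i.d.) data $Y_i$, a shared error $S$, and i.i.d.\ unshared errors $R_i$, all independent and valued in standard Borel spaces. Input $i$ has a nominal value and a generic replicate
\[
N_i=N(Y_i)\in\mathbb{R}^K,\qquad M_i=F(Y_i,S,R_i)\in\mathbb{R}^K,\qquad E|M_i|^2<\infty .
\]
Replicates are generated by redrawing $S$ and the $R_i$ with the data held fixed. We write $E_*$ and $V_*$ for the mean and covariance given the data, and call them the MC mean and MC covariance. Put $x_i=E_*[M_i]$ and
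\[
A=V[x_i],\qquad \Omega=V[E[M_i|S]],\qquad \Phi=V[M_i]-A-\Omega\succeq0 .
\]
We call a model {\it error-free} if $M_i=N_i=Y_i$.

Fix $J\ge2$. In the nested scenario the inputs are the leaves, at level 0, of a $J$-ary tree. A call at level $k$ combines $J$ objects of level $k-1$, and different calls use independent noise. A level-$k$ output stands for the average of $J^k$ inputs, so its target covariance is
\begin{equation}\label{eq:target}
\tau_k=V\Big[J^{-k}\sum_{i=1}^{J^k}M_i\Big]=\Omega+J^{-k}(A+\Phi).
\end{equation}
For $k=1$ this is the target in \cite{frey}.

Both constructions in \cite{frey} average the nominal values and return the replicates $\bar M+(\hat\Sigma/J)^{1/2}Z$. Here $\bar M$ is the average of the $J$ input replicates, and $Z$ is a standard normal vector drawn afresh for each replicate. The {\it original} construction takes $\hat\Sigma$ to be the sample covariance of the $J$ nominal values. The {\it alternative} construction uses the $J$ sample means of the inputs' replicates instead.

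{\it Proposition 1}: With $Q\ge2$ replicates, the sample covariance of the level-$d$ replicates, as an estimator of $\tau_d$, has bias
\begin{equation}\label{eq:biasA}
J^{-d}\Big\{\big[(1+1/Q)^d-1\big](QA+\Phi)-A\Big\}
\end{equation}
under the alternative construction. Under the original construction the bias is $J^{-d}\{(d-1)A+d\Psi\}$, provided $\Psi=V[N_i]-A$ is finite.

For $d=1$ these are the biases $\Phi/(JQ)$ and $\Psi/J$ found in \cite{frey}. As $Q\to\infty$, (\ref{eq:biasA}) tends to $(d-1)J^{-d}A$.

{\it Proof}: Let $\eta_\nu$ be the noise added to a replicate by call $\nu$, let $l(\nu)$ be the level of the call, and put
\[
\delta_l=J^lE[\eta_\nu\eta_\nu^\sT]\quad\mbox{for }l(\nu)=l,\qquad s_k=\delta_1+\cdots+\delta_k .
\]
A level-$k$ replicate is the average of its leaves plus $\sum_\nu J^{l(\nu)-k}\eta_\nu$, summed over the calls in its subtree. Each noise term has mean zero given the leaves and all other noise terms of equal or lower level. The noise terms are therefore uncorrelated with one another and with the leaves. The expected sample covariance $\Gamma_k$ at level $k$ is half the covariance of the difference of two replicates, which gives
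\begin{equation}\label{eq:add}
\Gamma_k=\Omega+J^{-k}(\Phi+s_k).
\end{equation}
The bias is thus $J^{-d}(s_d-A)$. For the original construction $\delta_k=V[N_i]$ for all $k$. For the alternative construction, the difference between the sample means of two inputs to a level-$k$ call has covariance $2J^{1-k}\{A+(\Phi+s_{k-1})/Q\}$. Hence $\delta_k=A+(\Phi+s_{k-1})/Q$, and
\[
s_k+QA+\Phi=(1+1/Q)(s_{k-1}+QA+\Phi).
\]
Since $s_0=0$, this proves (\ref{eq:biasA}). \done

\subsection{Example error models}

Take $K=1$, $V[Y_i]=\sigma^2$ and $V[S]=\upsilon^2$, and let $Q\to\infty$. In the following two models both constructions are unbiased when used once.

{\it Additive error}: For $M_i=Y_i+S$, both constructions have relative bias
\[
\frac{d-1}{1+J^d\upsilon^2/\sigma^2}.
\]
When scatter dominates, two levels double the reported variance.

{\it Multiplicative error}: For $M_i=Y_iS$ with $E[Y_i]=0$ and $E[S]=1$, both have relative bias $(d-1)/(1+\upsilon^2)$ for every $J$.

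\subsection{A bound for all constructions}

From now on we work in the limit $Q=\infty$, in which a call knows the $J$ nominal values and the joint MC distribution of its $J$ inputs. A {\it construction} is any rule that uses this information to produce a nominal value, and that maps this information, the input replicates $(M_1,\ldots,M_J)$ and fresh noise to an output replicate $M$. We require only that
\[
E_*[M]=\bar x=J^{-1}\sum_jx_j
\]
and that $V_*[M]$ be finite. Every call uses the same rule. We call the construction {\it noise-adding} if $E_*[M|M_1,\ldots,M_J]=\bar M$.

Let $\Gamma_k=E[V_*[M]]$ for a level-$k$ output. The proof of (\ref{eq:add}) applies to every noise-adding construction. For $0<L\le1\le U$, we say that a construction is {\it $(L,U)$-accurate to depth $d$} if
\begin{equation}\label{eq:acc}
L\,\tau_k\preceq\Gamma_k\preceq U\,\tau_k\qquad\mbox{for $k=1,\ldots,d$ and every input model.}
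\end{equation}
Let $U^*$ be the infimum of the values $U$ for which such a construction exists, and let $U^*_+$ be the infimum over noise-adding constructions.

{\it Proposition 2}: For all $J$, $K$ and $d$,
\begin{equation}\label{eq:cd}
U^*\ \ge\ c_d:=L+L^2+\cdots+L^d .
\end{equation}

The proof rests on a closure property that we use throughout. If $\Gamma_k$ is finite, the level-$k$ outputs themselves form an input model. Its data are blocks of $J^k$ original data, and its unshared errors include all the noise drawn within a block. Its replicates have covariance $J^{-k}A+\Gamma_k$. Applying $l$ levels to this model produces $\Gamma_{k+l}$.

{\it Proof}: Take an error-free model with $A=I$, and put $\Gamma_0=0$. The model of level-$k$ outputs has no shared error, so its depth-one target is $J^{-1}(J^{-k}I+\Gamma_k)$. By (\ref{eq:acc}),
\[
J^{k+1}\Gamma_{k+1}\succeq L\,(I+J^k\Gamma_k),\qquad 0\le k<d .
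\]
Induction gives $J^d\Gamma_d\succeq c_dI$. For the original model, (\ref{eq:acc}) gives $J^d\Gamma_d\preceq UI$. \done

With $L=1$, a construction that never understates the covariance on average must overstate it by a factor of at least $d$ in some model. The alternative construction of \cite{frey} has $s_k=kA$ and is $(1,d)$-accurate. It is therefore optimal among such conservative constructions.

If the relative bias is instead to lie within $\pm\beta$, then $\beta\ge\beta_d$, where $\beta_d\in[0,1)$ solves $1+\beta=\sum_{k=1}^d(1-\beta)^k$. We have
\[
\beta_2=2-\sqrt3\approx26.8\%,\qquad \beta_3\approx34.9\%,\qquad \lim_{d\to\infty}\beta_d=\sqrt2-1\approx41.4\% .
\]

The MUF supports unshared errors, but \cite{frey} analyzes only shared ones. The second part of the next lemma shows that this restriction would change none of our bounds.

{\it Lemma 1}: (a) Under (\ref{eq:acc}), for fixed data at the $n=J^k$ leaves, $k\le d$, and any constant vector $c$, the level-$k$ output satisfies
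\[
V_*[M]\preceq n^{n-1}U\sum_{i=1}^nE_*[(M_i-c)(M_i-c)^\sT].
\]
(b) If (\ref{eq:acc}) holds for all models without unshared errors, then it holds for all models.

A model without unshared errors can in turn be written in the componentwise form $f(y_a,s_a)$ of \cite{frey}, for a suitable measurable $f$. Let each data component encode both its index and $Y_i$, and let all error components equal one uniform variable that generates $S$. Redefining $f$ at the mean of that variable then sets the nominal value.

\section{A damped MC construction}

For the inputs to a call, let $\xi_j=M_j-x_j$, and define the external and internal covariances
\[
B=\frac{1}{J(J-1)}\sum_{j=1}^J(x_j-\bar x)(x_j-\bar x)^\sT,\qquad
C=\frac{1}{J(J-1)}\sum_{j=1}^JE_*[(\xi_j-\bar\xi)(\xi_j-\bar\xi)^\sT].
\]
Let $\theta$ be the smallest number in $[0,L]$ such that
\begin{equation}\label{eq:theta}
C+\theta B\succeq L\,(C+B).
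\end{equation}
It exists because $\theta=L$ satisfies (\ref{eq:theta}). The {\it damped construction} averages the nominal values and returns
\begin{equation}\label{eq:damped}
M=\bar M+(\theta B)^{1/2}Z .
\end{equation}
Replacing $\theta$ by 1 gives the alternative construction. For scalar data $C+\theta B=\max\{C,L(C+B)\}$, which resembles the practice, going back to \cite{birge}, of quoting the larger of the internal and external uncertainties.

{\it Proposition 3}: For every $d$, the damped construction is $(L,U)$-accurate to depth $d$ with
\[
U=\max\Big\{1,\ \min\Big(dL,\ c_d+\frac{6d^2K}{\sqrt J}\Big)\Big\}.
\]

Thus $U^*\to\max\{1,c_d\}$ as $J\to\infty$ with $d$ and $K$ fixed, and the minimax relative bias tends to $\beta_d$. The proposition assumes only second moments, so $B$ and $C$ need not be close to their expectations. We show instead that their averages over different levels, once rescaled and cleared of added noise, are close to one another. The tool is a permutation variance calculation of the kind introduced by Daniels \cite{daniels}.

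{\it Lemma 2}: Let $z_1,\ldots,z_n$, $n\ge4$, be random $K$-vectors, square-integrable under $E_*$. For a symmetric matrix $W$ put $T(W)=\sum_{i,j}W_{ij}E_*[z_iz_j^\sT]$, and let $T_0=T(I-\one\one^\sT/n)/(n-1)$. Let $D$ be an orthogonal projection of rank $r\ge1$ with constant diagonal and $D\one=0$. Let $\epsilon\ge0$ be the least number with
\[
(1-\epsilon)T_0\preceq T(D)/r\preceq(1+\epsilon)T_0 .
\]
Then the average of $\epsilon^2$ over all orderings of the $z_i$ is at most $3K^2/r$.

Here and below, $P_l$ is the orthogonal projection onto vectors that are constant on consecutive blocks of length $J^l$, and $D_l=P_{l-1}-P_l$.

{\it Proof of Proposition 3}: At a level-$k$ call, the decomposition used for (\ref{eq:add}) gives $J^kE[B]=A$ and $J^kE[C]=\Phi+s_{k-1}$. Taking expectations in (\ref{eq:theta}) gives $\Phi+s_k\succeq L(\Phi+A)$, so $\Gamma_k\succeq L\tau_k$.

For the upper bound it suffices, by (\ref{eq:add}), to show $s_d\preceq UA$. Since $\theta\le L$, we have $\delta_k\preceq LA$ and $s_d\preceq dLA$. We prove in addition that
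\begin{equation}\label{eq:delta}
\delta_k\preceq\big(L^k+10kK/\sqrt J\big)A\qquad(k\ge2).
\end{equation}
This is enough, because $10\sum_{k=2}^dk\le6d^2$.

Fix a level-$k$ call, with $n=J^k$ leaves. For $l\le k$, let $\cB_l$, $\cC_l$ and $\cN_l$ be $J^l$ times the averages of $B$, $C$ and $\theta B$ over the level-$l$ calls in its subtree. Let $\cH_l$ be the value that $\cC_l$ would take if no noise had been added. Given the data, the noise terms are centered and independent of one another and of the leaves. Together with (\ref{eq:theta}), this gives
\begin{equation}\label{eq:levels}
\cC_l=\cH_l+\cN_1+\cdots+\cN_{l-1},\qquad \cC_l+\cN_l\succeq L(\cC_l+\cB_l).
\end{equation}

The projection $D_l$ has constant diagonal and rank $r_l=(J-1)J^{k-l}$. Both $\cB_l$ and $\cH_l$ have the form $T(D_l)/r_l$ of Lemma 2, with $z_i=x_i$ and $z_i=\xi_i$, respectively, taken at the leaves. Denote the corresponding matrices $T_0$ by $\cB$ and $\cH$. Let $\epsilon$ be the largest of the $2k$ numbers that the lemma defines. Its mean square over orderings of the data is at most
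\[
6K^2\sum_{l=1}^k\frac1{r_l}\le\frac{6K^2J}{(J-1)^2}\le\frac{24K^2}{J}.
\]
The data are exchangeable, $\cB$ does not depend on their order, and $E[\cB]=A$. Therefore
\begin{equation}\label{eq:eps}
E[\epsilon\,\cB]\preceq5KJ^{-1/2}A .
\end{equation}

Suppose $\epsilon<1$, and put $\lambda=(1-\epsilon)/(1+\epsilon)$. For $l<k$ we have $\cH_{l+1}\succeq\lambda\cH_l$ and $\cB_l\succeq\lambda\cB_k$. By (\ref{eq:levels}),
\[
\cC_{l+1}\succeq\lambda(\cC_l+\cN_l)\succeq\lambda L(\cC_l+\lambda\cB_k),
\]
and so $\cC_k\succeq\lambda^kc_{k-1}\cB_k$. Condition (\ref{eq:theta}) reads $(1-L)C\succeq(L-\theta)B$, and $(1-L)c_{k-1}=L-L^k$. At our level-$k$ call, then,
\[
\theta\le L-\lambda^k(L-L^k)\le L^k+k(1-\lambda)=L^k+\frac{2k\epsilon}{1+\epsilon}.
\]
The final bound is trivial if $\epsilon\ge1$. Since $\cB_k\preceq(1+\epsilon)\cB$, we obtain $\theta\cB_k\preceq L^k\cB_k+2k\epsilon\cB$. Taking expectations and using (\ref{eq:eps}) proves (\ref{eq:delta}). \done

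\section{Growth of the bias with depth}

For $L<1$ the bound $c_d$ stays below $\rho:=L/(1-L)$ at all depths. This section shows that for fixed $J$ no construction keeps $U$ bounded, and finds the order of growth for long vectors and for scalars.

\subsection{Long data vectors}

{\it Proposition 4}: If $K\ge J^d$, then
\[
L+(d-1)L^2\ \le\ U^*\ \le\ U^*_+\ =\ \max\{1,dL\}.
\]

In this regime the damped construction is exactly optimal among noise-adding constructions, whose minimax relative bias is $(d-1)/(d+1)$. The proof averages over shears of the data, as in the Hunt--Stein argument \cite{lehmann}. This replaces an arbitrary construction by fixed quadratic forms.

{\it Proof}: Proposition 3 gives the upper bound. For the lower bounds, take an $(L,U)$-accurate construction. Let the rows of $X$ be $J^l$ error-free leaves, and let $V_l(X)$ be the MC covariance of the output. Put $X_0=(I-P_l)X$. Lemma 1(a) gives $V_l(X)\preceq cX_0^\sT X_0$ for a constant $c$. Setting $W_l(X)=(X_0^+)^\sT V_l(X)X_0^+$, where $X_0^+$ is the pseudoinverse, we obtain
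\begin{equation}\label{eq:W}
V_l(X)=X^\sT W_l(X)X,\qquad 0\preceq W_l(X)\preceq cI,\qquad W_l(X)\one=0 .
\end{equation}

Let $n=J^d$ and $0\le k<l\le d$. Let $z\sim\mbox{N}(0,\Sigma)$ be an $n$-vector whose consecutive blocks of length $J^k$ are i.i.d. Let $G$ be an independent $n\times(K-1)$ matrix of i.i.d.\ standard normal entries, and put $\tilde G=(\one,G)$. For $t\in\mathbb{R}^K$ define
\[
X=(G,\ \tilde Gt+z),\qquad u=(-t_2,\ldots,-t_K,1)^\sT,
\]
so that $Xu=t_1\one+z$. A subscript $(l)$ will denote the first $J^l$ rows. Put
\[
q_l=E\big[u^\sT V_l(X_{(l)})u\big]=E\big[z_{(l)}^\sT W_l(X_{(l)})z_{(l)}\big],\qquad q_0=0 .
\]
For fixed $t$, the blocks of $J^k$ rows of $X$ are i.i.d. Passing each block through $k$ levels therefore gives an input model. It has no shared error, and it is square-integrable by (\ref{eq:W}). Apply (\ref{eq:acc}) to it at depth $l-k$ in the direction $u$. With $\bar z_{(k)}$ the mean of the first block of $z$, we get
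\begin{equation}\label{eq:q}
LJ^{k-l}\big(V[\bar z_{(k)}]+q_k\big)\le q_l\le UJ^{k-l}\big(V[\bar z_{(k)}]+q_k\big).
\end{equation}

Now average (\ref{eq:q}) over $t\sim\mbox{N}(0,s^2I)$. Since $K\ge n$, the matrix $\tilde G\tilde G^\sT$ is almost surely invertible. Given $G$ and $z$, the total variation distance between $\mbox{N}(z,s^2\tilde G\tilde G^\sT)$ and $\mbox{N}(0,s^2\tilde G\tilde G^\sT)$ then tends to zero as $s\to\infty$. By (\ref{eq:W}) and dominated convergence, we may replace the argument $X$ of each $W_l$ by $(G,\tilde Gt)$ with error $o(1)$. This argument is independent of $z$. Along a subsequence, the expectations of the $W_l$ converge to matrices $\bar W_l$ that do not depend on $k$ or $\Sigma$. Thus (\ref{eq:q}) holds for the linear functionals
\[
q_l(\Sigma)=\tr\big(\bar W_l\,V[z_{(l)}]\big),
\]
and $q_l(P_l)=0$ because $\bar W_l\one=0$.

We make three choices in (\ref{eq:q}). First, $\Sigma=P_{i-1}$ with $(k,l)=(i-1,i)$ gives
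\[
q_i(D_i)=q_i(P_{i-1})\ge LJ^{-i}\qquad(1\le i\le d).
\]
Second, $\Sigma=D_i$ with $(k,l)=(i,d)$ gives
\begin{equation}\label{eq:keep}
q_d(D_i)\ge LJ^{i-d}q_i(D_i)\ge L^2J^{-d}\qquad(1\le i<d).
\end{equation}
Third, $\Sigma=I=D_1+\cdots+D_d+P_d$ with $(k,l)=(0,d)$ gives $\sum_iq_d(D_i)\le UJ^{-d}$. Hence $U\ge L+(d-1)L^2$.

For a noise-adding construction, (\ref{eq:add}) applied to the same models also gives $q_l\ge J^{k-l}q_k$. This removes one factor $L$ from (\ref{eq:keep}), so $U\ge dL$. \done

\subsection{Scalar data}

{\it Proposition 5}: Fix $J\ge2$ and $0<L<1$, and let $d\to\infty$. In every dimension $K$,
\begin{equation}\label{eq:loglow}
U^*\ge\Big(\frac{2L}{J}-o(1)\Big)\log d,\qquad U^*_+\ge\Big(\frac{2\rho}{J}-o(1)\Big)\log d .
\end{equation}
For $K=1$, the damped construction is $(L,U)$-accurate to depth $d$ with
\begin{equation}\label{eq:logup}
U=\Big(\frac{2\rho}{J-1}+o(1)\Big)\log d .
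\end{equation}

For scalar data the damped construction thus has the optimal order among all constructions. Among noise-adding constructions it is asymptotically optimal to within the factor $J/(J-1)$.

We need two more lemmas. Lemma 3 is a version for trees of the $n\log\log n$ bounds on the square variation of partial sums in \cite{qian,lewko}. We prove it because we need it in expectation and uniformly over distributions. Lemma 4 says that an accurate construction must introduce very little new noise at some level. New noise is measured by the residual from the H\'ajek projection \cite{hajek}.

{\it Lemma 3}: Place i.i.d.\ real variables of variance one at the $n=J^d$ leaves. For a call $\nu$, let $X_1,\ldots,X_J$ be the sums of the leaves under its $J$ inputs, and put $b_\nu=\frac{J}{J-1}\sum_j(X_j-\bar X)^2$. Then, for fixed $J$ and uniformly over the distribution of the leaves,
\[
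E\Big[\max_{\mathcal A}\sum_{\nu\in\mathcal A}b_\nu\Big]\le\Big(\frac{2}{J-1}+o(1)\Big)n\log d ,
\]
where $\mathcal A$ ranges over sets of calls with disjoint subtrees.

For Lemma 4, consider error-free leaves that are standard normal along the first coordinate axis and zero in the other coordinates. Let $\xi^{(k)}$ be a level-$k$ replicate minus its MC mean. It is a function of the collection $\omega$ of all data and noise variables in its subtree. Let $\omega_j$ be the part of $\omega$ that belongs to the $j$th input. For a centered function $\phi$ of $\omega$, put
\[
\cI\phi=\phi-\sum_{j=1}^JE[\phi|\omega_j].
\]

{\it Lemma 4}: Suppose a construction is $(L,U)$-accurate to depth $d$, where $U\le\log^2d$ and $d$ is sufficiently large in terms of $J$ and $L$. Then $J^kE|\cI\xi^{(k)}|^2\le100U^2/(Ld)$ for some $k$ with $1\le k\le d$.

{\it Proof of (\ref{eq:logup})}: For a level-$k$ call $\nu$, put $b_\nu=J^{2k}B$. This is the quantity of Lemma 3, computed from the $x_i$. Let $v_\nu$ be the sum of $\theta b$ over the calls in the subtree of $\nu$, with $v=0$ at the leaves. By (\ref{eq:levels}), $J^{2k}C\ge\sum_jv_j$, where $j$ runs over the inputs to $\nu$.

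If $\theta=0$, then $v_\nu=\sum_jv_j$. If $\theta>0$, then equality holds in (\ref{eq:theta}). In that case $C\le\rho B$, and so $C+\theta B=L(C+B)\le\rho B$. In either case
\[
v_\nu\le\max\Big\{\sum_jv_j,\ \rho\,b_\nu\Big\}.
\]
By induction, the value of $v$ at the root is at most $\rho\max_{\mathcal A}\sum_{\nu\in\mathcal A}b_\nu$. Its expectation is $ns_d$. Lemma 3 gives $s_d\le UA$ with $U$ as in (\ref{eq:logup}), and accuracy follows as in Proposition 3. \done

{\it Proof of (\ref{eq:loglow})}: We may assume $U\le\log^2d$. Take $k$ from Lemma 4. Fix $a>0$ and $0<\alpha<1$, and put
\[
t^2=\frac{2(1-\alpha)}{J}\log d,\qquad \gamma=P(|\mbox{N}(0,1)|\le a).
\]
Consider the block of $n'=J^{k-1}$ leaves under one input to a level-$k$ call, and let $w$ be $\sqrt{n'}$ times its mean. Let $\mu_\pm$ be the distribution of a block of independent $\mbox{N}(\pm t/\sqrt{n'},1)$ leaves, conditioned on $|w\mp t|\le a$. Let $\mu_0=(\mu_++\mu_-)/2$.

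Write $\|\phi\|_\mu^2=J^kE|\phi|^2$ when the $J$ blocks are drawn independently from $\mu$. We keep $\cI\xi^{(k)}$ fixed as the function defined under standard normal leaves. Relative to a standard normal block, each of the three distributions has density at most $\gamma^{-1}e^{t^2/2+at}$. The $J$th power of this bound is $d^{1-\alpha+o(1)}$, so Lemma 4 gives
\begin{equation}\label{eq:small}
\|\cI\xi^{(k)}\|_\mu=o(1)\qquad\mbox{for }\mu=\mu_+,\mu_-,\mu_0 .
\end{equation}

Accuracy for the shifted normal leaves, before conditioning, implies
\[
\|\xi^{(k)}\|^2_{\mu_\pm}\le U\gamma^{-J},\qquad \chi:=J^{k-1}E_{\mu_0}|\xi^{(k-1)}|^2\le U/\gamma .
\]
Under $\mu_0$ the level-$(k-1)$ outputs form an input model without shared error, and $V[w]\ge t^2$. Accuracy at depth one gives
\begin{equation}\label{eq:need}
\|\xi^{(k)}\|_{\mu_0}^2\ge L(t^2+\chi).
\end{equation}

Let $H=\xi^{(k)}-\cI\xi^{(k)}$. Given the data, its $J$ terms are independent and centered, and each depends on one block only. Hence $\|H\|_\mu^2$ is linear in $\mu$, and
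\[
\|H\|_{\mu_0}^2=\tfrac12\big(\|H\|^2_{\mu_+}+\|H\|^2_{\mu_-}\big).
\]
With (\ref{eq:small}) and (\ref{eq:need}), this yields $\sqrt L\,t\le(U\gamma^{-J})^{1/2}+o(1)$.

For a noise-adding construction, $H$ is the average of the centered inputs and $\cI\xi^{(k)}$ is the added noise. Then $\|\xi^{(k)}\|^2_{\mu_0}=\chi+o(1)$, and (\ref{eq:need}) yields $Lt^2\le(1-L)U/\gamma+o(1)$. Both parts of (\ref{eq:loglow}) follow on letting $d\to\infty$, and then $a\to\infty$ and $\alpha\to0$. \done

\section{Summary remarks}

In the large-sample model studied here, no mean-preserving version of \Comb\ can be both ignorant of its level and unbiased at every level. If understatement is forbidden, the factor $d$ incurred by the construction of \cite{frey} is the best possible. If understatement down to a factor $L$ is tolerated, the damped construction is asymptotically optimal for large $J$, and it has the optimal order for long vectors and for scalars. We have not determined the exact constants for unrestricted constructions in Propositions 4 and 5, or the order of growth for $1<K<J^d$. Our results concern the module as specified in \cite{frey}; we have not tested the released software.

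The bias can be removed by changing the interface. If intermediate calls pass on the plain averages $\bar M$ and noise is added only when a result is reported, the proof of Proposition 1 gives bias $\Phi/(J^dQ)$. This requires the software to distinguish results meant for reporting from results meant for further merging. Our lower bounds show that no processing of the nominal values and replicates can substitute for such information. We recommend that uncertainty software record it.

\section*{Appendix}

{\it Proof of Lemma 1}: (a) Keep $F$ and the errors, and let the data be uniformly distributed on the $n$ given values. In this model the given configuration has probability at least $n^{-n}$. Its MC covariance is therefore at most $n^n\Gamma_k\preceq n^nU\tau_k$. Also $\tau_k\preceq V[M_1]\preceq E[(M_1-c)(M_1-c)^\sT]$, and the last matrix is $1/n$ times the sum in the statement. If the given model has no unshared errors, this argument uses only models without them.

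(b) Given any model, attach to each datum an independent label $\ell_i$, uniform on $\{1,\ldots,m\}$. Take $(S,R^1,\ldots,R^m)$ as the shared error, where the $R^\ell$ are independent copies of $R_1$, and put $M_i'=F(Y_i,S,R^{\ell_i})$. This model has no unshared errors.

The event that the $n$ labels are distinct is independent of the $Y_i$, and its probability tends to one as $m\to\infty$. On this event the leaves have the same nominal values and joint MC distribution as before, so the output has the same MC covariance. Off this event, part (a) with $c=0$ bounds the MC covariance by an integrable function of the $Y_i$ alone. Hence $\Gamma_k'\to\Gamma_k$. Moreover $V[M_1']=V[M_1]$ and $Cov[M_1',M_2']\to Cov[M_1,M_2]$, so $\tau_k'\to\tau_k$. Thus (\ref{eq:acc}) passes to the limit. \done

{\it Proof of Lemma 2}: Subtract $\bar z$ from each $z_i$, restrict to the range of $T_0$, and change coordinates so that $T_0=I$. Put
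\[
W=\frac Dr-\frac{I-\one\one^\sT/n}{n-1}.
\]
Then $\epsilon$ is the operator norm of $T(W)$, which is at most its Frobenius norm. The matrix $W$ lies in the permutation-invariant space $\mathcal W$ of symmetric matrices with zero diagonal and zero row sums. In Frobenius norm,
\[
\|W\|^2=\frac1r-\frac1{n-1}\le\frac{n-2}{r(n-1)}.
\]

The $(a,b)$ entry of $T(W)$ is $\langle W,G\rangle$, where $G_{ij}=E_*[z_{ia}z_{jb}]$. The Cauchy--Schwarz inequality gives $\|G\|\le n-1$. We may replace $G$ by its orthogonal projection onto $\mathcal W$. For any $G\in\mathcal W$, sums over distinct indices satisfy
\[
\sum G_{ij}^2=\|G\|^2,\qquad\sum G_{ij}G_{ik}=-\|G\|^2,\qquad\sum G_{ij}G_{kl}=2\|G\|^2 .
\]
Write $(n)_p=n(n-1)\cdots(n-p+1)$. Expanding the square, the average of $\langle W,G\rangle^2$ over orderings is
\[
\Big(\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big)\|W\|^2\|G\|^2=\frac{2\|W\|^2\|G\|^2}{n(n-3)}\le\frac{2(n-1)(n-2)}{n(n-3)\,r}\le\frac3r .
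\]
Summing over at most $K^2$ entries completes the proof. \done

{\it Proof of Lemma 3}: Each $\sqrt{b_\nu}$ is a seminorm of the leaves that is unchanged by a common shift. We may therefore assume that the leaves $x_i$ are centered. Put $\Lambda=\log^2d$. For calls at level $k$, split each $x_i$ into three parts, supported on the events
\[
x_i^2\le J^k/\Lambda,\qquad J^k/\Lambda<x_i^2\le J^k,\qquad x_i^2>J^k .
\]
Let $T_1,T_2,T_3$ be the expected maxima when each $b_\nu$ is computed from the respective part. By Minkowski's inequality, the quantity to be bounded is at most $(\sqrt{T_1}+\sqrt{T_2}+\sqrt{T_3})^2$.

For the middle part, $E[b_\nu]$ is $J^k$ times the variance of that part. Summing over all calls gives
\[
T_2\le n\sum_kE[x_1^2;\,J^k/\Lambda<x_1^2\le J^k]\le n(1+\log_J\Lambda).
\]

For the third part, note that the quadratic form $b_\nu$ has diagonal coefficients 1 and off-diagonal coefficients of modulus at most 1. Put $a_k=J^{k/2}E[|x_1|;\,x_1^2>J^k]$. Then $a_k\le1$ and $\sum_ka_k\le(1-J^{-1/2})^{-1}<4$. The diagonal terms contribute at most $\sum_ix_i^2$ for any $\mathcal A$. Summing the absolute off-diagonal terms over all calls gives $T_3\le n+n\sum_ka_k^2\le5n$.

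For the first part, fix $\alpha>0$. Choose a finite set $\mathcal E$ of unit vectors in $\one^\perp\subset\mathbb{R}^J$ such that $|v|\le(1+\alpha)\max_{w\in\mathcal E}w^\sT v$ for all $v\in\one^\perp$. Then
\[
b_\nu\le\frac{(1+\alpha)^2}{J-1}J^k\zeta_\nu^2,\qquad\zeta_\nu=\max_{w\in\mathcal E}J^{(1-k)/2}\sum_jw_jX_j\ge0 .
\]
Since $w\perp\one$, each expression in the maximum can be written as a sum of independent centered terms. These have total variance at most 1, and each is bounded by $c=2\sqrt{J/\Lambda}$. Bernstein's inequality \cite{blm} gives
\[
P(\zeta_\nu>t)\le|\mathcal E|\exp\Big(-\frac{t^2}{2(1+ct/3)}\Big).
\]
Let $t_0^2=2(1+\alpha)\log d$ and $\lambda=t_0/\{2(1+ct_0/3)\}$. Then $ct_0\to0$, and for $t\ge t_0$ the tail is at most $|\mathcal E|e^{-\lambda t}$. Integration gives $E[(\zeta_\nu^2-t_0^2)_+]=O(e^{-\lambda t_0})=o(1/d)$. The weights $J^k$ sum to at most $n$ over any $\mathcal A$, and to $nd$ over all calls. Hence
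\[
T_1\le\frac{(1+\alpha)^2}{J-1}\,n\,\big(t_0^2+o(1)\big).
\]
All these bounds are uniform over the distribution, and $\alpha$ is arbitrary. \done

{\it Proof of Lemma 4}: Put $m=\lfloor d/20\rfloor$ and $\kappa=\sqrt{U/L}$. We first bound the contributions of levels $1,\ldots,m$ to the level-$m$ output. We then use shared errors to show that new noise at any of these levels must survive to level $m$.

{\it Step 1: contributions to level $m$.} For a node $\nu$ in the subtree of a level-$m$ call, let $\omega_\nu$ collect the data and noise in the subtree of $\nu$, and put $\phi_\nu=E[\xi^{(m)}|\omega_\nu]$. At a leaf $\phi_\nu=0$, because $E_*[\xi^{(m)}]=0$. At a call with inputs $j$, independence of the $\omega_j$ gives
\[
E|\phi_\nu|^2=E|\cI\phi_\nu|^2+\sum_jE|\phi_j|^2 .
\]
Therefore $\sum_\nu E|\cI\phi_\nu|^2=\tr\Gamma_m\le UJ^{-m}$. Regard the $J^{m-k}$ functions $\phi_\nu$ of level $k$ as functions of one common argument $\omega$, and let $g_k$ be their sum. By the Cauchy--Schwarz inequality,
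\begin{equation}\label{eq:budget}
\sum_{k=1}^mJ^kE|\cI g_k|^2\le U .
\end{equation}

{\it Step 2: weak shared errors are preserved.} Fix $1\le k\le m$ and put $l=m-k$. Let $\Pi_0$ be the model of level-$k$ outputs from standard normal leaves. For any input model $\Pi$ with shared error $S$, put
\[
h(\Pi)=E[M-E_*M\,|\,S],
\]
and let $\|\cdot\|$ be the norm of $L^2(S)$. Then $\|h(\Pi)\|^2=\tr\Omega$. Let $\sigma^2$ bound $E|M|^2$ under both $\Pi$ and $\Pi_0$.

Form the mixture $(1-p)\Pi_0+p\Pi$, treating the choice of component as part of each datum. Its value of $h$ is $p\,h(\Pi)$. Apply $l$ levels to the mixture, and let $f(p)$ be the value of $h$ for the resulting model. Then $f$ is an $L^2(S)$-valued polynomial of degree at most $J^l$. It satisfies $f(0)=0$ and, by (\ref{eq:acc}), $\|f(p)\|\le\sqrt U\sigma$ on $[0,1]$.

Define $T\Pi=f'(0)$. This is the sum, over the $J^l$ input positions, of the conditional mean given $S$ of the centered output when that position is drawn from $\Pi$ and all others from $\Pi_0$. For models with a common $S$, both $h$ and $T$ are linear under mixing.

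The mixture's $\Gamma_d$ is also the depth-$(d-l)$ output covariance of its level-$l$ model. The replicates of that model have total variance at most $(1+U)\sigma^2\le2U\sigma^2$. Applying (\ref{eq:target}) and (\ref{eq:acc}) to both models gives
\begin{align*}
Lp^2\|h(\Pi)\|^2&\le\tr\Gamma_d\le U\big(p^2\|h(\Pi)\|^2+J^{-d}\sigma^2\big),\\
L\|f(p)\|^2&\le\tr\Gamma_d\le U\big(\|f(p)\|^2+2UJ^{l-d}\sigma^2\big).
\end{align*}
It follows that
\[
\kappa^{-1}p\|h(\Pi)\|-\sqrt{2U}J^{(l-d)/2}\sigma\le\|f(p)\|\le\kappa p\|h(\Pi)\|+\kappa J^{-d/2}\sigma .
\]

Markov's inequality \cite{borwein} states that a real polynomial $\pi$ of degree at most $n$ satisfies $\max|\pi'|\le2n^2\max|\pi|$ on $[0,1]$. Applying it twice to the inner products of $f$ with unit vectors gives
\[
\|f(p)-pT\Pi\|\le2J^{4l}\sqrt U\sigma p^2 .
\]
Take $p=J^{-d/4}$, and use $l\le d/20$ and $\sqrt U\le\kappa$. With $\epsilon=4\kappa J^{-d/20}$, we obtain
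\begin{equation}\label{eq:T}
\kappa^{-1}\|h(\Pi)\|-\epsilon\sigma\le\|T\Pi\|\le\kappa\|h(\Pi)\|+\epsilon\sigma .
\end{equation}

{\it Step 3: new noise is preserved.} Fix the data $y$ of a level-$k$ subtree, and declare all its noise variables to be the shared error $S$. We define three models.
\begin{itemize}
\item In $\Pi_1$, every input is the level-$k$ output computed from $\omega=(y,S)$.
\item In $\Pi_2$, each datum includes a uniformly chosen index $j$. The input is the level-$k$ output computed with $\omega_j$ taken from $(y,S)$ and the rest of $\omega$ redrawn. The redrawn leaves count as data, and the redrawn noise counts as unshared error.
\item $\Pi_3$ is $\Pi_2$ with its replicates negated.
\end{itemize}
A single input from $\Pi_1$ or $\Pi_2$ is independent of inputs from $\Pi_0$. Given its data, it has the nominal value and MC distribution of an ordinary level-$k$ output, so the construction treats it as one. Consequently
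\[
h(\Pi_1)-Jh(\Pi_2)=\cI\xi^{(k)}(y,S),\qquad T\Pi_1-J\,T\Pi_2=\cI g_k(y,S).
\]
Also $h(\Pi_3)=-h(\Pi_2)$.

Let $\sigma_y^2$ be the sum of $E|M|^2$ under $\Pi_0$, $\Pi_1$ and $\Pi_2$. Its average over $y$ is at most $3(1+U)J^{-k}\le6UJ^{-k}$, so it is finite for almost every $y$. The upper bound in (\ref{eq:T}), applied to $(\Pi_2+\Pi_3)/2$, gives
\[
\|T\Pi_2+T\Pi_3\|\le2\epsilon\sigma_y .
\]
The lower bound, applied to $(\Pi_1+J\Pi_3)/(J+1)$, gives
\[
\|T\Pi_1+J\,T\Pi_3\|\ge\kappa^{-1}\|\cI\xi^{(k)}(y,\cdot)\|-(J+1)\epsilon\sigma_y .
\]
By the triangle inequality,
\[
\|\cI\xi^{(k)}(y,\cdot)\|\le\kappa\|\cI g_k(y,\cdot)\|+\kappa(3J+1)\epsilon\sigma_y .
\]
Square this inequality, average over $y$, multiply by $J^k$, and sum over $k$. By (\ref{eq:budget}),
\[
\sum_{k=1}^mJ^kE|\cI\xi^{(k)}|^2\le2\kappa^2U+12m\kappa^2(3J+1)^2\epsilon^2U\le\frac{3U^2}{L}
\]
for large $d$, because $U\le\log^2d$ makes $m\epsilon^2\to0$. Some term of the sum is therefore at most $3U^2/(Lm)\le100U^2/(Ld)$. \done

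\end{document}
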